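\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\y}{\mathbf y}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dop}{d_{\mathrm{op}}}

\begin{document}

\title{\bf The Exact Range of Posterior Consistency for Robust Sparse Bayesian Infinite Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Lee combined a multivariate Student-$t$ likelihood with the multiplicative gamma process prior. They proved weak posterior consistency when the dimension $p$ is fixed and the working degrees of freedom $\nu$ equal the true value $\nu_0$. We replace these assumptions by a necessary and sufficient condition. The posterior of the scatter matrix is consistent for all bounded factor models if and only if $p\log p=o(n)$ and either $\nu=\nu_0$ or $p\to\infty$. Thus a growing dimension removes the effect of a wrong $\nu$. For a wide class of normal scale mixtures, including distributions without a mean, we find the limit of the posterior and a contraction rate in relative spectral norm. When $n^{2/3}\le p=o(n/\log n)$, the worst-case rate is exactly $\sqrt{p\log p/n}$, including the logarithm. For Student-$t$ data, a prior on $\nu$ recovers the degrees of freedom together with the scatter matrix.
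\end{abstract}

\section{Introduction}
\label{sec:1}
A factor model describes the dependence among $p$ variables by a matrix $\Omega=\Lambda\Lambda^T+\Sigma$, with a loading matrix $\Lambda$ and a diagonal matrix $\Sigma$. The infinite factor model of \citet{bd} avoids choosing the number of columns of $\Lambda$. It allows infinitely many and shrinks them through the \textit{multiplicative gamma process prior}.

To accommodate heavy tails, \citet{ll} used this prior with a multivariate $t$ likelihood. They showed that the posterior is weakly consistent if $p$ is fixed and the degrees of freedom $\nu$ are correct. The method, however, is meant for large $p$, and $\nu$ is set to a small value without knowledge of the truth. They left the theory for a misspecified $\nu$ as an open problem.

For a normal likelihood, much is known in growing dimension. \citet{pati}, \citet{ok} and \citet{olk} obtained rates with $p\gg n$ for sparse loadings, under priors designed for that purpose. \citet{kl} studied a prior on the eigenstructure. On the negative side, \citet{ml} showed that diffuse priors on the loadings inflate their posterior magnitude when a column has at least $n$ nonzero entries on average. \citet{skg} showed that some priors built on the inverse Wishart distribution are inconsistent when $p$ is of order $n$. These results concern other priors and do not cover a $t$ likelihood.

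In fixed dimension, a misspecified posterior typically concentrates at a Kullback--Leibler projection \citep{berk,kv}. For elliptical data and a $t$ likelihood, this projection is a multiple of the true scatter matrix \citep{maronna}; see \citet{gh} for Bayesian regression. We know of no earlier contraction rate for the model of \citet{ll}, and of no result that allows a wrong $\nu$ together with a growing $p$.

This paper determines when that model is consistent, with no change to its prior or likelihood. For $t$ data with $\nu_0$ degrees of freedom, the condition is
\[
p\log p=o(n)\qquad\text{and}\qquad\big(\nu=\nu_0\ \text{ or }\ p\to\infty\big).
\]
The second requirement arises because a wrong $\nu$ causes a bias of exact order $1/p$. The first comes from a contraction rate whose logarithmic factor cannot be removed. In particular, the posterior can be inconsistent even though $p/n\to0$.

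Sect.~\ref{sec:2} recalls the prior. Sect.~\ref{sec:3} describes the sampling model and states the results. Sect.~\ref{sec:4} discusses what remains open.

\section{Sparse Bayesian Infinite Factor Models}
\label{sec:2}
After the local precisions are integrated out, the prior $\Pi$ of \citet{bd} on $\Omega=\Lambda\Lambda^T+\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$ is
\begin{equation*}
\begin{gathered}
\lambda_{jh}=\tau_h^{-1/2}\xi_{jh},\qquad \xi_{jh}\sim t_\kappa,\qquad \tau_h=\prod_{l=1}^h\delta_l,\qquad j\le p,\ h\ge1,\\
\delta_1\sim\text{Ga}(a_1,1),\qquad \delta_l\sim\text{Ga}(a_2,1)\ \ (l\ge2),\qquad \sigma_j^{-2}\sim\text{Ga}(a_\sigma,b_\sigma).
\end{gathered}
\end{equation*}
The $\xi_{jh}$, $\delta_l$ and $\sigma_j$ are independent given $(a_1,a_2)$. The numbers $\kappa,a_\sigma,b_\sigma>0$ are fixed. The pair $(a_1,a_2)$ may have any fixed distribution on $[2,\infty)\times[3,\infty)$. This covers fixed values as well as the constrained gamma hyperpriors of \citet{ll}. The number of columns is not truncated.

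\section{Robust Infinite Factor Models under Misspecification}
\label{sec:3}
\subsection{Model}
The working model is the centered multivariate $t$ distribution with scatter matrix $\Omega$ and fixed degrees of freedom $\nu>0$. Its likelihood for $Y=(\y_1,\dots,\y_n)$ is
\[
L(\Omega)\propto\prod_{i=1}^n\det(\Omega)^{-1/2}\big(\nu+\y_i^T\Omega^{-1}\y_i\big)^{-(\nu+p)/2}.
\]
The data actually follow a scale mixture of normal distributions,
\begin{equation}
\y_i=\gamma_i^{-1/2}\Omega_0^{1/2}\mathbf z_i,\qquad \mathbf z_i\sim\mathcal N_p(0,I),\qquad\gamma_i\sim G,\label{truth}
\end{equation}
with all variables independent. The distribution $G$ on $(0,\infty)$ is fixed and satisfies
\[
\E\gamma_1=1,\qquad \E\gamma_1^2<\infty,\qquad \E|\log\gamma_1|<\infty .
\]
The first condition normalizes $\Omega_0$, and the second restricts the mass near the origin. On the tails of $\y_i$, only a logarithmic moment is required. The choice $G=\text{Ga}(\nu_0/2,\nu_0/2)$ gives the $t$ distribution with any $\nu_0>0$, and we then speak of $t_{\nu_0}$ data. Normal and scale-contaminated normal data are also included.

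The dimension $p$ and the matrix $\Omega_0$ may depend on $n$. Let $\mathcal F(k,s,B)$ be the set of matrices $\Lambda_0\Lambda_0^T+\Sigma_0$ in which $\Lambda_0$ is $p\times k$ with at most $s$ nonzero entries, all in $[-B,B]$, and $\Sigma_0$ is diagonal with diagonal entries in $[1/B,B]$. Write $\mathcal F(k,B)=\mathcal F(k,pk,B)$. No eigengap or lower bound on the strength of the factors is assumed.

With $\|\cdot\|$ the spectral norm, we use the losses
\[
d_\infty(\Omega,\Omega_0)=\max_{j,j'}|\Omega_{jj'}-\Omega_{0,jj'}|,\qquad
\dop(\Omega,\Omega_0)=\|\Omega_0^{-1/2}\Omega\,\Omega_0^{-1/2}-I\|.
\]
For $\Omega_0\in\mathcal F(k,B)$ we have $d_\infty\le(kB^2+B)\dop$. Upper bounds are proved for the stronger loss $\dop$, and lower bounds for the weaker loss $d_\infty$.

\subsection{Inference}
Inference is based on the posterior $\Pi(d\Omega\mid Y)\propto L(\Omega)\Pi(d\Omega)$. To describe its target, let $R_i=\|\mathbf z_i\|^2/\gamma_i$ and define $\omega_p>0$ by
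\begin{equation}
\E\,\frac{\nu+p}{\nu+R_1/\omega_p}=1.\label{scale}
\end{equation}
The left side increases continuously and strictly from $0$ to $1+p/\nu$ as a function of $\omega_p$, so there is exactly one solution. Eq.~\ref{scale} is the scale equation for the $M$-functional of \citet{maronna}. We put $\Omega_*=\omega_p\Omega_0$.

\subsection{Theoretical Properties}
We first evaluate $\omega_p$, then bound the contraction rate from both sides, and then combine these results. The proofs are in the Appendix. Expectation under Eq.~\ref{truth} is denoted by $\E_0$.

\begin{theorem}\label{thm:1}
As $p\to\infty$,
\[
\omega_p=1+\frac{\nu\operatorname{Var}(\gamma_1)-2+o(1)}{p}.
\]
For $t_{\nu_0}$ data the leading coefficient is $2(\nu-\nu_0)/\nu_0$, and $\omega_p-1$ has the sign of $\nu-\nu_0$ for every $p$.
\end{theorem}

\begin{theorem}\label{thm:2}
Let $\Omega_0\in\mathcal F(k,s,B)$, where $B$ is fixed and $p,k,s$ may depend on $n$. Suppose that
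\begin{equation}
\varepsilon_n^2=\frac1n\left\{pk+s\log n+\frac{p(\log n)^2}{\log(2p)}\right\}\longrightarrow0.\label{rate}
\end{equation}
Then there is a constant $M$, depending only on $B,\nu,G$ and the hyperparameters, such that
\[
\E_0\,\Pi\big\{\dop(\Omega,\omega_p\Omega_0)>M\varepsilon_n\mid Y\big\}\to0 .
\]
\end{theorem}

For fixed $p$, every positive definite matrix belongs to some $\mathcal F(p,B)$. Taking $t_{\nu_0}$ data and $\nu=\nu_0$ therefore gives the consistency result of \citet{ll}, now with a rate. In general, the rate around $\Omega_0$ itself is at most $\varepsilon_n+1/p$. If $k$ is fixed and $n^a\le p\le n$ for some $a>0$, then $\varepsilon_n\asymp\sqrt{p\log p/n}$.

\begin{theorem}\label{thm:3}
There are constants $k_0$, $B_0$ and $c>0$, depending only on $\nu,G$ and the hyperparameters, with the following property. For every sequence $p\ge n^{2/3}$ there is a sequence $\Omega_0\in\mathcal F(k_0,B_0)$ such that
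\[
\E_0\,\Pi\Big\{d_\infty(\Omega,\Omega_0)\le c\min\Big(1,\sqrt{p\log p/n}\Big)\ \Big|\ Y\Big\}\to0 .
\]
\end{theorem}

Hence, for $n^{2/3}\le p=o(n/\log n)$ and fixed $k\ge k_0$, $B\ge B_0$, the worst-case rate over $\mathcal F(k,B)$ is $\sqrt{p\log p/n}$ in both losses. Theorem~\ref{thm:3} is a property of this posterior and not a minimax bound. For normal data, for instance, the sample covariance is consistent in $d_\infty$ as soon as $\log p=o(n)$.

The logarithm comes from disjoint groups of variables whose factors are correlated. Ignoring correlations of size $\rho$ costs about $n\rho^2$ in log likelihood. It also permits a much sparser loading matrix, which gains a multiple of $p\log p$ in log prior mass.

\begin{theorem}\label{thm:4}
For $t_{\nu_0}$ data and any sequence $p=p_n$, the following are equivalent.
\begin{enumerate}
\item[(i)] For all fixed $k,B,\varepsilon>0$ and every sequence $\Omega_0\in\mathcal F(k,B)$, we have $\E_0\Pi\{\dop(\Omega,\Omega_0)>\varepsilon\mid Y\}\to0$.
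\item[(ii)] The same holds with $d_\infty$ in place of $\dop$.
\item[(iii)] $p\log p=o(n)$, and either $\nu=\nu_0$ or $p\to\infty$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:4} concerns the scatter matrix. The covariance under the working model is $\nu\Omega/(\nu-2)$, and a wrong $\nu$ leaves a constant error in this factor even when $p\to\infty$. A prior on $\nu$ removes that error, as well as the bias in bounded dimension.

\begin{theorem}\label{thm:5}
Consider $t_{\nu_0}$ data under the assumptions of Theorem~\ref{thm:2}. Give $\nu$ a fixed prior on $(0,\infty)$, independent of $\Omega$, whose density is bounded away from zero near $\nu_0$. Then, for some constant $M$,
\[
\E_0\,\Pi\big\{|\nu-\nu_0|+\dop(\Omega,\Omega_0)>M\varepsilon_n\mid Y\big\}\to0 .
\]
If $\nu_0>2$, the covariance $\nu\Omega/(\nu-2)$ therefore contracts to the true covariance at rate $\varepsilon_n$ in $\dop$.
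\end{theorem}

\section{Discussion}
\label{sec:4}
The results support fixing $\nu$ in advance when the dimension is large and the target is the scatter matrix. They also show that the prior limits uniform consistency to $p\log p=o(n)$, whatever $\nu$ is used.

Several questions remain. Theorem~\ref{thm:3} is a worst-case statement and does not exclude consistency at particular truths or in weaker losses. Its constant $k_0$ comes from a counting argument, and we do not know the smallest possible value. The range of consistency is determined for all sequences $p$, but we do not claim that $\varepsilon_n$ is the exact rate when $p<n^{2/3}$.

\section*{Appendix}
\subsection*{Notation}
Constants $c,C>0$ may change from line to line. They depend only on $\nu$, $G$, the hyperparameters and, where it appears, $B$. All statements are for large $n$, and ``with high probability'' means with probability tending to one.

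Write $\Omega_*^{-1/2}\y_i=\sqrt{q_i}\,u_i$, where $q_i=R_i/\omega_p$, and put $v_i=\log(q_i/p)$. The $u_i$ are uniform on the unit sphere and independent of the $q_i$. Their joint law does not depend on $\Omega_0$. To each $\Omega$ we attach
\[
A=\Omega_*^{1/2}\Omega^{-1}\Omega_*^{1/2},\quad D=\|\log A\|,\quad
\chi=\log\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)}\le2D,\quad r(A)=\frac{L(\Omega)}{L(\Omega_*)}.
\]
Then $\dop(\Omega,\Omega_*)\le e^D-1$. Let $f_A(u)=\det(A)^{1/2}(u^TAu)^{-p/2}$. This is the density of the direction of an $\mathcal N_p(0,A^{-1})$ vector with respect to the uniform law \citep{tyler}. We write $P_A$ and $\E_A$ when the $u_i$ are independent with this density. Define
\[
\ell(x)=\frac{px}2-\frac{\nu+p}2\log\frac{\nu+pe^x}{\nu+p},\qquad J(x)=\sum_{i=1}^n\ell(v_i+x).
\]
The likelihood ratio factorizes as
\begin{equation}
r(A)=e^{-J(0)}\prod_{i=1}^nf_A(u_i)\exp\big\{\ell(v_i+\log u_i^TAu_i)\big\}.\label{factor}
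\end{equation}
We have $\ell(0)=0$ and
\[
\ell'(x)=\frac\nu2\,\frac{p(1-e^x)}{\nu+pe^x},\qquad \ell''(x)=-\frac\nu2\,\frac{(\nu+p)pe^x}{(\nu+pe^x)^2}.
\]
So $\ell$ is concave, $|\ell'(\pm1)|\ge c$, and, uniformly in $p$,
\begin{equation}
-C(e^{-x}+|x|)\le\ell(x)\le\min(0,\,C-c|x|),\qquad|\ell'(x)|\le C(1+e^{-x}).\label{ell}
\end{equation}
Moreover $-\ell''$ is bounded away from zero on each compact interval, uniformly in $p$. Eq.~\ref{scale} says that $\E\ell'(v_1)=0$.

\subsection*{Proof of Theorem 1}
Let $X=p/R_1=\gamma_1p/\|\mathbf z_1\|^2$. For $p\ge10$ the variables $X^2$ are uniformly integrable and $\E X=p/(p-2)$. Also $X\to\gamma_1$ in distribution. Eq.~\ref{scale} reads
\[
\E\frac{\omega_pX}{1+\nu\omega_pX/p}=\frac1{1+\nu/p}.
\]
With a fixed $\omega$ in place of $\omega_p$, the left side tends to $\omega$. Monotonicity gives $\omega_p\to1$. The left side equals
\[
\omega_p\E X-\frac\nu p\,\E\frac{\omega_p^2X^2}{1+\nu\omega_pX/p}=\frac{\omega_p\,p}{p-2}-\frac{\nu\E\gamma_1^2+o(1)}p ,
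\]
and solving for $\omega_p$ gives the expansion.

For $t_{\nu_0}$ data, $\operatorname{Var}(\gamma_1)=2/\nu_0$. Write $R=R_1$. Since $\nu_0/(\nu_0+R)\sim\text{Beta}(\nu_0/2,p/2)$, we have $\E\{(p-R)/(\nu_0+R)\}=0$. Take expectations in the identity
\[
\frac{\nu+p}{\nu+R}-1=\frac{\nu_0+p}{\nu+p}\,\frac{p-R}{\nu_0+R}+\frac{\nu_0-\nu}{\nu+p}\,\frac{(p-R)^2}{(\nu+R)(\nu_0+R)} .
\]
The result has the sign of $\nu_0-\nu$. By monotonicity, $\omega_p-1$ has the sign of $\nu-\nu_0$. \qed

\subsection*{Four Lemmas}
We follow the scheme of prior mass and tests of \citet{ggv}. As in \citet{pati}, a concentration inequality supplies the test. Our test uses only the directions $u_i$ and needs no sieve. The main difficulty is that the misspecified radial density can contribute a factor $e^{Cn}$, which would overwhelm the test at small distances. Lemma~\ref{lem:4}(b) removes this factor.

We begin with two facts about the prior. Let $\alpha=\min(1,\kappa/4)$. Then $\E|\xi_{jh}|^{2\alpha}<\infty$. Given $(a_1,a_2)$, Jensen's inequality gives $\E\delta_1^{-\alpha}\le1$ and $\E\delta_l^{-\alpha}\le2^{-\alpha}$ for $l\ge2$. By subadditivity of $x^\alpha$ and Markov's inequality,
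\begin{equation}
\Pi\Big(\sum_{h>H}\sum_j\lambda_{jh}^2>1\Big)\le Cp\,2^{-\alpha H}.\label{tail1}
\end{equation}
In the same way, there is a constant $K$ such that $\tau_{H+1}\sum_{h>H}\lambda_{jh}^2\le K$ has probability at least $1/2$ for each $j$, given $(a_1,a_2)$. These $p$ events involve only $(\delta_l)_{l\ge H+2}$ and $(\xi_{jh})_{h>H}$. Given the $\delta_l$, they are independent and equally likely. Jensen's inequality yields, for every $H\ge0$,
\begin{equation}
\Pi\Big(\max_j\sum_{h>H}\lambda_{jh}^2\le\frac K{\tau_{H+1}}\ \Big|\ a_1,a_2,(\delta_l)_{l\le H+1},(\xi_{jh})_{h\le H}\Big)\ge2^{-p}.\label{tail2}
\end{equation}

\begin{lemma}\label{lem:1}
Let $p,k\le n$ and $\Omega_1\in\mathcal F(k,s,B)$. Define $\varepsilon_n$ by the formula in Eq.~\ref{rate}, without assuming that it tends to zero. For all data,
\[
\int L(\Omega)\,\Pi(d\Omega)\ge e^{-Cn\varepsilon_n^2}L(\Omega_1).
\]
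The constant $C$ does not depend on $k$ or $s$.
\end{lemma}

\begin{proof}
Write $\Omega_1=\Lambda_1\Lambda_1^T+\Sigma_1$. Restrict $(a_1,a_2)$ to a compact set of positive probability. Let $w=n^{-5}$ and $H=\lceil10\log n/\log(2p)\rceil$. Require
\[
\delta_h\in[2p,3p]\quad(h\le H),\qquad \tau_h\in[\tau_H,2\tau_H]\quad(H<h\le H+k+1).
\]
Each condition of the first kind has probability at least $e^{-Cp}$. Each of the second kind asks $\delta_h$ to lie in $[x,2x]$ for some $x\in[1/2,1]$, and has conditional probability at least $c$. Under these conditions, $n^{10}\le\tau_h\le8n^{22}$ for $H\le h\le H+k+1$.

Next require the first $H$ columns of $\Lambda$ to be entrywise within $w$ of zero, the next $k$ columns within $w$ of $\Lambda_1$, and $\Sigma$ within $w$ of $\Sigma_1$. An entry in the first $H$ columns, or on the diagonal of $\Sigma$, does so with probability at least $cw$. In the next $k$ columns $w\sqrt{\tau_h}\ge1$. Thus a zero entry of $\Lambda_1$ is matched with probability at least $c$, and a nonzero entry with probability at least $cn^{-11(\kappa+1)}$. Finally, impose the event in Eq.~\ref{tail2} with $H+k$ in place of $H$.

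The resulting event has probability at least $\exp\{-C(pk+s\log n+pH\log n)\}\ge e^{-Cn\varepsilon_n^2}$. On it, $d_\infty(\Omega,\Omega_1)\le Cn^{-4}$, so $\dop(\Omega,\Omega_1)\le Bp\,d_\infty(\Omega,\Omega_1)\le Cn^{-3}$. Hence $|\log L(\Omega)-\log L(\Omega_1)|\le Cn(\nu+p)n^{-3}\le1$.
\end{proof}

The next lemma is a quantitative form of the known concavity of the $t$ log likelihood along matrix exponentials; see \citet{dps}.

\begin{lemma}\label{lem:2}
For symmetric $W$, the map $x\mapsto\log r(e^{xW})$ is concave. If $\|W\|\le1$, then $\log r(e^W)=\sum_i\tr(W\Xi_i)-\mathcal R$, where
\[
\Xi_i=\frac12\Big\{I-\frac{(\nu+p)q_i}{\nu+q_i}u_iu_i^T\Big\}
\]
has mean zero and
\[
c\sum_i\frac{q_i}{(\nu+q_i)^2}\,u_i^TW^2u_i\le\mathcal R\le Cp\sum_iu_i^TW^2u_i .
\]
\end{lemma}

\begin{proof}
Work in an eigenbasis of $W$, with eigenvalues $w_j$. The second derivative in $x$ of $\log(\nu+q\,u^Te^{xW}u)$ is the variance of a variable $X$ that takes the value $0$ with weight $\nu$ and the value $w_j$ with weight $qu_j^2e^{xw_j}$, the weights being normalized. This proves concavity. By the Cauchy--Schwarz inequality, $P(X=0)\E X^2\le\operatorname{Var}X\le\E X^2$. For $x\in[0,1]$ and $\|W\|\le1$, each $e^{xw_j}$ lies in $[1/e,e]$, so Taylor's formula gives the bounds on $\mathcal R$. Eq.~\ref{scale} and $\E u_iu_i^T=I/p$ give $\E\Xi_i=0$.
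\end{proof}

\begin{lemma}\label{lem:3}
There is $c_0\in(0,1)$ such that, for $p\le c_0n$, some event $T$ determined by $u_1,\dots,u_n$ has $P_I(T)\ge1-1/n$ and
\[
P_A(T)\le\exp\{C(p+\log n)-cn\min(\chi,\chi^2)\}\qquad\text{for all }A.
\]
\end{lemma}

\begin{proof}
For $p=1$ we have $\chi=0$, and $T$ can be the whole space. Let $p\ge2$, and consider the sets $\{u:|a^Tu|>|b^Tu|\}$ with $a,b$ orthonormal. Each has uniform measure $1/2$. Each is a union of two intersections of two half-spaces, so the class has VC dimension at most $Cp$. For a class of VC dimension $d$, the expected maximal deviation of empirical frequencies is at most $C\sqrt{d/n}$ \citep[Theorem 8.3.23]{vershynin}. Let $T$ be the event that all these frequencies are within $\Delta=C\sqrt{(p+\log n)/n}$ of $1/2$. The bounded differences inequality gives $P_I(T)\ge1-1/n$. Choose $c_0$ so that $\Delta\le1/4$.

Given $A$, let $a$ and $b$ be eigenvectors for its largest and smallest eigenvalues. The corresponding set has $f_A$-probability
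\[
\frac2\pi\arctan(e^{-\chi/2})\le\min\Big\{\frac12-c\min(\chi,1),\ e^{-\chi/2}\Big\}.
\]
For $\chi\le16$, Hoeffding's inequality gives $P_A(T)\le\exp\{-2n(c\chi-\Delta)_+^2\}\le\exp(2n\Delta^2-nc^2\chi^2)$. For $\chi>16$, note that on $T$ at least $n/4$ points lie in the set. So $P_A(T)\le2^ne^{-n\chi/8}\le e^{-n\chi/16}$.
\end{proof}

For $p\ge10$ the variables $e^{-2v_1}+|v_1|$ are uniformly integrable, and $\ell'(v_1)$ has mean zero and bounded variance. For a suitable $C$, the event
\[
\mathcal E=\Big\{\sum_i(e^{-2v_i}+|v_i|)\le Cn,\quad|J'(0)|\le\sqrt{n\log n}\Big\}
\]
therefore holds with high probability. Let $\E_u$ denote expectation over the uniform directions, with the $q_i$ held fixed.

\begin{lemma}\label{lem:4}
Let $10\le p\le c_0n$. On $\mathcal E$, the following hold for every $A$.
\begin{enumerate}
\item[(a)] $\E_u\{1_T\,r(A)\}\le\exp(Cn-cnD)$.
\item[(b)] For some $x$ between $\log\lambda_{\min}(A)$ and $\log\lambda_{\max}(A)$,
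\[
\E_u\{1_T\,r(A)\}\le\exp\Big\{J(x)-J(0)+C(p+\log n)-cn\min(\chi,\chi^2)+\frac{Cn\chi^2e^{6D}}p\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g(u)=\log u^TAu$. By Eq.~\ref{factor},
\begin{equation}
\E_u\{1_T\,r(A)\}=e^{-J(0)}\,\E_A\Big[1_T\exp\sum_i\ell\big(v_i+g(u_i)\big)\Big].\label{change}
\end{equation}

(a) On $\mathcal E$, Eq.~\ref{ell} gives $-J(0)\le Cn$. If $\chi\ge D/2$, use $\ell\le0$, Lemma~\ref{lem:3} and $\min(\chi,\chi^2)\ge\chi-1$. If $\chi<D/2$, all eigenvalues of $\log A$ have the same sign and modulus at least $D/2$. Then $|g|\ge D/2$, and Eq.~\ref{ell} bounds the sum in Eq.~\ref{change} by $Cn-cnD$.

(b) Let $x=\E_Ag(u_1)$ and $\psi_i=\ell'(v_i+x)$. The $\psi_i$ do not depend on the directions. Since $|x|\le D$, we have $\sum_i\psi_i^2\le Cne^{2D}$ on $\mathcal E$. Concavity gives
\[
\sum_i\ell\big(v_i+g(u_i)\big)\le J(x)+\sum_i\psi_i\{g(u_i)-x\}.
\]
By the Cauchy--Schwarz inequality, Eq.~\ref{change} is at most
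\begin{equation}
e^{J(x)-J(0)}P_A(T)^{1/2}\prod_i\Big(\E_Ae^{2\psi_i\{g(u_i)-x\}}\Big)^{1/2}.\label{cs}
\end{equation}
Under $P_A$, $g(u_i)$ has the law of $-\log(w^TA^{-1}w)$ with $w$ uniform on the sphere. The spherical gradient of this function has norm
\[
\frac{2\|A^{-1}w-(w^TA^{-1}w)w\|}{w^TA^{-1}w}\le e^\chi-1\le\chi e^{2D},
\]
because a standard deviation is at most half the range. A centered $b$-Lipschitz function $\varphi$ of $w$ satisfies $\E e^{t\varphi}\le e^{Ct^2b^2/p}$ for all real $t$ \citep{ledoux}. So the product in Eq.~\ref{cs} is at most $\exp(Cn\chi^2e^{6D}/p)$. Now apply Lemma~\ref{lem:3}.
\end{proof}

These bounds will be used through the following consequence of Fubini's theorem. For any deterministic set $\mathcal S$ of matrices and any $b>0$,
\begin{equation}
\E_0\Pi(\mathcal S\mid Y)\le o(1)+P_0\Big(\int r\,d\Pi<e^{-b}\Big)+e^b\,\E_0\Big[1_{\mathcal E}\int_{\mathcal S}\E_u\{1_T\,r(A)\}\,d\Pi\Big].\label{post}
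\end{equation}

\subsection*{Proof of Theorem 2}
Eq.~\ref{rate} implies $p=o(n)$, $k=o(n)$ and $p+\log n\le Cn\varepsilon_n^2$. By Theorem~\ref{thm:1}, $\omega_p$ is bounded away from $0$ and $\infty$. So Lemma~\ref{lem:1} applies to $\Omega_*$, with a larger $B$, and gives
\begin{equation}
\int r\,d\Pi\ge e^{-Cn\varepsilon_n^2}.\label{den}
\end{equation}
It suffices to show that $\{D>M\varepsilon_n\}$ has vanishing posterior mass for large $M$. We treat $p\ge p_0$ and $p<p_0$ separately, where the constant $p_0\ge10$ is chosen below.

\textit{Large $p$.} By Lemma~\ref{lem:4}(a), there is a constant $D_0\ge1$ such that $\E_u\{1_Tr(A)\}\le e^{-n}$ on $\mathcal E$ whenever $D>D_0$. Suppose that $D\le D_0$. On $\mathcal E$, at least half of the $v_i$ lie in a fixed compact interval. Hence $J''\le-cn$ on $[-D_0,D_0]$, and there
\[
J(x)-J(0)\le|x|\sqrt{n\log n}-cnx^2\le C\log n-cnx^2/2 .
\]
Also $\min(\chi,\chi^2)\ge\chi^2/(2D_0)$. Choose $p_0$ so large that the last term in Lemma~\ref{lem:4}(b) is at most half of $cn\min(\chi,\chi^2)$. Since $D\le|x|+\chi$, we obtain
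\[
\E_u\{1_T\,r(A)\}\le\exp(Cn\varepsilon_n^2-cnD^2),\qquad D\le D_0 .
\]
Eq.~\ref{post} and Eq.~\ref{den} now give the claim.

\textit{Bounded $p$.} There are finitely many values $p<p_0$, so we may fix $p$. The $\Xi_i$ are bounded and centered, so $\|\sum_i\Xi_i\|\le\sqrt{n\log n}$ with high probability. The matrix $n^{-1}\sum_iq_i(\nu+q_i)^{-2}u_iu_i^T$ converges to a positive multiple of $I$. By Lemma~\ref{lem:2}, with high probability,
\[
\log r(e^W)\le C\sqrt{n\log n}\,\|W\|-cn\|W\|^2\qquad\text{for all }\|W\|\le1 .
\]
For large $M$, this is at most $-cnM^2\varepsilon_n^2/2$ when $\|W\|=M\varepsilon_n$. Concavity along rays and $r(I)=1$ extend that bound to all $\|W\|\ge M\varepsilon_n$. Comparison with Eq.~\ref{den} finishes the proof. \qed

\subsection*{Proof of Theorem 3}
We need a pattern of correlations that no sparse loading matrix can produce. We find it by counting sign patterns, as \citet{afr} did for matrices of low rank.

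\begin{lemma}\label{lem:5}
For every positive integer $N$ there are $k$ and a symmetric $k\times k$ matrix $S$, with zero diagonal and off-diagonal entries $\pm1$, having the following property. If a real matrix $\beta$ with $k$ columns satisfies $S_{ll'}(\beta^T\beta)_{ll'}>0$ for all $l\ne l'$, then $\beta$ has more than $Nk$ nonzero entries.
\end{lemma}

\begin{proof}
Put $a=k(k-1)/2$ and $b=Nk$, with $k$ so large that $a\ge b$. By deleting or adding zero rows, a matrix with at most $b$ nonzero entries can be taken to be $b\times k$. Its support lies in one of at most $(bk)^b$ sets of size $b$. For each such set, the entries above the diagonal of $\beta^T\beta$ are $a$ polynomials of degree at most two in $b$ variables. By \citet{warren}, such a family takes at most $(8ea/b)^b$ sign vectors in $\{\pm1\}^a$. The total is $\exp\{O(Nk\log k)\}$, which is less than $2^a$ for large $k$.
\end{proof}

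We fix the constants in the following order. For $n^{2/3}\le p\le n$, $s\le p$, $B=2$ and any fixed $k$, the factor in Lemma~\ref{lem:1} is eventually at least $e^{-C_1p\log n}$, where $C_1$ does not depend on $k$. By Lemma~\ref{lem:4}(a), there is $c_1\in(0,c_0]$ such that, for $n^{2/3}\le p\le c_1n$ and on $\mathcal E$,
\begin{equation}
\E_u\{1_T\,r(A)\}\le e^{-(C_1+2)p\log n}\qquad\text{if }D>\tfrac1{16}\log p.\label{far}
\end{equation}
Let $N=\lceil30(C_1+3)\rceil$, and take $k=k_0$ and $S$ from Lemma~\ref{lem:5}. We split the sequence $p$ into two cases.

\medskip\noindent\textit{Case 1: $n^{2/3}\le p\le c_1n$.}
Let $m=\lfloor p/k\rfloor$. Let $I_1,\dots,I_k$ be disjoint sets of $m$ coordinates, and let $U$ be the $p\times k$ matrix of their indicators. Put
\[
\Omega_0=U(I_k+\rho S)U^T+I_p,\qquad\rho=c_2\min\Big(1,\sqrt{p\log p/n}\Big),
\]
where $c_2\le1/(2k)$ is chosen below. The rows of $U(I_k+\rho S)^{1/2}$ have norm at most one, so $\Omega_0\in\mathcal F(k,1)$. Note that $\rho\ge c_2p^{-1/4}$ and $n\rho^2\to\infty$.

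\textit{The denominator.} Consider $\Omega_1=\omega_p(UU^T+I_p)\in\mathcal F(k,p,2)$, and write its matrix $A$ as $e^W$. The matrix $\Omega_1^{-1/2}\Omega_*\Omega_1^{-1/2}-I$ has rank at most $k$ and norm at most $k\rho\le1/2$. Hence $W$ has rank at most $k$ and $\|W\|\le2k\rho\le1$. For symmetric $Z$,
\[
\E(u_1^TZu_1)^2=\frac{(\tr Z)^2+2\tr Z^2}{p(p+2)} .
\]
So $\tr(W\Xi_i)$ has variance at most $C_k\rho^2$, and $p\,u_i^TW^2u_i$ has second moment at most $C_k\rho^4$. Here $C_k$ denotes a constant that may also depend on $k$, but not on $c_2$. Lemma~\ref{lem:2} and Chebyshev's inequality give $\log r(e^W)\ge-C_kn\rho^2$ with high probability. Choose $c_2$ with $C_kc_2^2\le1$. Lemma~\ref{lem:1} then shows that, with high probability,
\begin{equation}
\int r\,d\Pi\ge e^{-(C_1+1)p\log n}.\label{den2}
\end{equation}

\textit{Reduction to a prior bound.} Let
\[
\mathcal S=\big\{\Omega:\ d_\infty(\Omega,\Omega_0)\le\rho/2,\ D\le\tfrac1{16}\log p\big\}.
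\]
Apply Lemma~\ref{lem:4}(b) on $\mathcal S$, recalling that $n\le p^{3/2}$. By concavity, $J(x)-J(0)\le\sqrt{n\log n}\,\log p=o(p)$. Also $n\chi^2e^{6D}/p\le p^{7/8}(\log p)^2=o(p)$. Thus $\E_u\{1_Tr(A)\}\le e^{Cp}$ on $\mathcal S$. In view of Eq.~\ref{post}, Eq.~\ref{far} and Eq.~\ref{den2}, the ball $\{d_\infty(\Omega,\Omega_0)\le\rho/2\}$ has vanishing posterior mass once we prove
\begin{equation}
\Pi(\mathcal S)\le e^{-(C_1+2)p\log n}.\label{small}
\end{equation}

\textit{Three prior events.} Define the block means, the block sums of squares and their ratios by
\[
\beta_{hl}=\frac1m\sum_{j\in I_l}\lambda_{jh},\qquad V_{hl}=\sum_{j\in I_l}(\lambda_{jh}-\beta_{hl})^2,\qquad Q_{hl}=\frac{m\beta_{hl}^2}{V_{hl}} .
\]
The factor $\tau_h$ cancels from $Q_{hl}$, so the $Q_{hl}$ are independent and identically distributed under $\Pi$. Let $H=\lceil p(\log p)^2\rceil$. Call a pair $(h,l)$ \textit{active} if $h\le H$ and $Q_{hl}\ge p^{1/4}$. We show that each of the following events fails with prior probability $o(e^{-(C_1+2)p\log n})$:
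\begin{enumerate}
\item[(E1)] $\sum_{h>H}\sum_j\lambda_{jh}^2\le1$;
\item[(E2)] $\sum_{h\le H}\sum_lQ_{hl}/(1+Q_{hl})\le8kH/m$;
\item[(E3)] at most $Nk$ pairs are active.
\end{enumerate}

For (E1), use Eq.~\ref{tail1}.

For (E2), write $mQ_{hl}/(1+Q_{hl})=Z_{hl}^2$, where $Z_{hl}=\sum_{j\in I_l}\xi_{jh}/(\sum_{j\in I_l}\xi_{jh}^2)^{1/2}$. Given the $|\xi_{jh}|$, this is a normalized sum of independent random signs. Hence $\E e^{tZ_{hl}}\le e^{t^2/2}$, and integrating over $t\sim\mathcal N(0,1/2)$ gives $\E e^{Z_{hl}^2/4}\le\sqrt2$. So (E2) fails with probability at most $2^{kH/2}e^{-2kH}\le e^{-kH}$.

For (E3), let $\zeta=\sqrt2\,p^{-1/8}$. If $(h,l)$ is active, at least half of the $\xi_{jh}$ with $j\in I_l$ lie within $\zeta|\bar\xi|$ of the block mean $\bar\xi$. The ratio of any two of them lies in $[1-4\zeta,1+4\zeta]$. The $t_\kappa$ density at $x$ is at most $C/|x|$, so $P(|\xi_{jh}/x-1|\le4\zeta)\le C\zeta$ for every $x\ne0$. Take a union over the subsets of size $\lceil m/2\rceil$, and condition on one member of each. This shows that a pair is active with probability at most $2^m(C\zeta)^{m/2-1}\le p^{-m/20}$. So (E3) fails with probability at most
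\[
(kH)^{Nk}p^{-mNk/20}=e^{-\{N/20-o(1)\}p\log p}\le e^{-\{C_1+3-o(1)\}p\log n}.
\]

\textit{The three events exclude $\mathcal S$.} Suppose that (E1) and (E2) hold and that $\Omega\in\mathcal S$. Fix $(h,l)$. Let $w$ be the unit vector supported on $I_l$ and proportional there to $(\lambda_{jh}-\beta_{hl})_j$. Then $U^Tw=0$, so
\[
V_{hl}=\Big(\sum_jw_j\lambda_{jh}\Big)^2\le w^T\Omega w\le e^D\omega_p\le2p^{1/16}.
\]
Let $\beta^\circ$ be obtained from $\beta=(\beta_{hl})$ by setting to zero all entries that are not active. By (E1) and (E2),
\[
\|\beta-\beta^\circ\|_F^2\le\frac1m+\frac{2p^{1/16}}m\,(1+p^{1/4})\,\frac{8kH}m=O\big(p^{-11/16}(\log p)^2\big)=o(\rho^2).
\]
For $l\ne l'$, the entry $(\beta^T\beta)_{ll'}$ is the average of $\Omega$ over $I_l\times I_{l'}$, so it is within $\rho/2$ of $\rho S_{ll'}$. The entry $(\beta^T\beta)_{ll}$ is at most the average of $\Omega$ over $I_l\times I_l$, which is at most $3$. By the Cauchy--Schwarz inequality, replacing $\beta$ by $\beta^\circ$ changes each entry of $\beta^T\beta$ by $o(\rho)$. So the off-diagonal entries of $\beta^{\circ T}\beta^\circ$ have the signs of $S$. By Lemma~\ref{lem:5}, (E3) fails. This proves Eq.~\ref{small} and settles Case 1.

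\medskip\noindent\textit{Case 2: $p>c_1n$.}
Here the prior on the $p$ error variances outweighs the information about the overall scale. Let $\mu$ be the law of a diagonal matrix whose diagonal entries are independent and uniform on $[1,2]$. Draw $\Omega_0$ at random so that $\theta^{-2}\Omega_0\sim\mu$, where $\theta\in(0,1/2)$ is a constant chosen below. The constants $c,C$ do not depend on $\theta$.

Let $F(\Omega)=\prod_if_{\Omega^{-1}}(\y_i/\|\y_i\|)$, which is unchanged when $\Omega$ is multiplied by a positive scalar. Under the joint law of $\Omega_0$ and $Y$, the directions $\y_i/\|\y_i\|$ have joint density $\bar F=\int F\,d\mu$. Hence $\E\{F(\Omega)/\bar F\}=1$ for each $\Omega$. As in Eq.~\ref{factor}, we may normalize the likelihood so that
\[
L(\Omega)=F(\Omega)\exp\sum_i\ell\big(\log(\y_i^T\Omega^{-1}\y_i/p)\big)\le F(\Omega).
\]

To bound $\int L\,d\Pi$ from below, keep only the matrices for which $\Sigma/\theta$ lies in the support of $\mu$ and $\tr(\Lambda\Lambda^T)\le K\theta$. The prior density of the diagonal of $\Sigma/\theta$ is at least $e^{-Cp/\theta}$ on $[1,2]^p$. By Eq.~\ref{tail2} with $H=0$, the condition on $\Lambda$ has probability at least $2^{-p}\Pi(\delta_1\ge p/\theta)\ge2^{-p}e^{-p/\theta}$. For the matrices kept, $\Omega\succeq\Sigma$ and $\det\Omega\le e^K\det\Sigma$, so $F(\Omega)\ge e^{-nK/2}F(\Sigma/\theta)$. They also satisfy
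\[
\frac{\theta R_i}{2+K}\le\y_i^T\Omega^{-1}\y_i\le2\theta R_i .
\]
By Eq.~\ref{ell}, on $\mathcal E$ the exponent in $L(\Omega)$ is then at least $-Cn/\theta$. Therefore $\int L\,d\Pi\ge e^{-C(n+p)/\theta}\bar F$ on $\mathcal E$.

Let $\mathcal S'=\{\max_j\Omega_{jj}\le3\theta^2\}$. On this set every $\sigma_j^{-2}$ is at least $1/(3\theta^2)$, so $\Pi(\mathcal S')\le\exp(Cp-cp/\theta^2)$. Under the joint law,
\[
\E\,\Pi(\mathcal S'\mid Y)\le o(1)+\exp\{C(n+p)/\theta-cp/\theta^2\}.
\]
Since $n<p/c_1$, this tends to zero if $\theta$ is small enough. For each $n$, choose a value of $\Omega_0$ at which $\E_0\Pi(\mathcal S'\mid Y)$ does not exceed its average. It belongs to $\mathcal F(k_0,\theta^{-2})$, and $\{d_\infty(\Omega,\Omega_0)\le\theta^2\}\subset\mathcal S'$.

The theorem follows with $B_0=\theta^{-2}$ and $c=\min(c_2/2,\theta^2)$. \qed

\subsection*{Proof of Theorem 4}
Assume (iii). For fixed $k$ and $s=pk$ we have $\varepsilon_n\to0$. Indeed, $\varepsilon_n^2=O((\log n)^2/\sqrt n)$ when $p\le\sqrt n$, and $\varepsilon_n^2=O(p\log p/n)$ otherwise. Theorem~\ref{thm:1} gives $\omega_p\to1$ along the sequence, so Theorem~\ref{thm:2} gives (i). The inequality $d_\infty\le(kB^2+B)\dop$ shows that (i) implies (ii).

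Suppose that (iii) fails. One possibility is that $p\log p/n$ is bounded away from zero along a subsequence. Then $p\ge n^{2/3}$ eventually along it, and Theorem~\ref{thm:3} contradicts (ii). The other possibility is that $\nu\ne\nu_0$ and $p$ is constant along a subsequence. Take $\Omega_0=I$. By Theorems~\ref{thm:1} and~\ref{thm:2}, the posterior concentrates at $\omega_pI\ne I$ along that subsequence, which again contradicts (ii). \qed

\subsection*{Proof of Theorem 5}
Define $A$, $\chi$, $u_i$, $v_i$ and $T$ with $\Omega_*=\Omega_0$. Let $P_{\nu,\Omega}$ be the law of a $t$ sample with parameters $(\nu,\Omega)$, and let $L_\nu(\Omega)$ be its density. For $\nu$ near $\nu_0$,
\[
|\partial_\nu\log L_\nu(\Omega_0)|\le C\sum_i\{p+\log(1+R_i)\},
\]
and the right side has mean at most $Cnp\le Cn^2$. Restrict the prior to $|\nu-\nu_0|\le n^{-2}$ and apply Lemma~\ref{lem:1}, whose proof is uniform over these $\nu$. With high probability,
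\[
\int L_\nu(\Omega)\,d\Pi\ge e^{-C_2n\varepsilon_n^2}L_{\nu_0}(\Omega_0)
\]
for some constant $C_2$. By Fubini's theorem, an event involving $(\nu,\Omega,Y)$ then has vanishing expected posterior probability if its $P_{\nu,\Omega}$-probability is at most $e^{-(C_2+1)n\varepsilon_n^2}$ for all $(\nu,\Omega)$.

Put $V_i=\log(\y_i^T\Omega^{-1}\y_i/p)$. Under $P_{\nu,\Omega}$, the $u_i$ have density $f_A$, and $e^{V_i}$ has the $F_{p,\nu}$ distribution. Let $\phi_\nu$ and $m_\nu$ be the means of $e^{\mathrm iV_i}$ and $V_i$ under this law. For a large constant $M_1$, the criterion above applies to each of the events
\begin{gather*}
T\cap\{\chi>M_1\varepsilon_n\},\qquad
\Big\{\Big|\frac1n\sum_ie^{\mathrm iV_i}-\phi_\nu\Big|>M_1\varepsilon_n\Big\},\\
\Big\{\nu\ge\frac{\nu_0}2,\ \Big|\frac1n\sum_iV_i-m_\nu\Big|>M_1\varepsilon_n\Big\}.
\end{gather*}
This follows from Lemma~\ref{lem:3}, Hoeffding's inequality and Bernstein's inequality, respectively. For the last, $\log F_{p,\nu}$ has an exponential moment that is bounded uniformly over $p\ge1$ and $\nu\ge\nu_0/2$.

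With high probability under the truth, $T$ holds and the sample means of $e^{\mathrm iv_i}$ and $v_i$ are within $M_1\varepsilon_n$ of $\phi_{\nu_0}$ and $m_{\nu_0}$. Let $x=\log\lambda_{\min}(A)$, so that $|V_i-v_i-x|\le\chi$ for all $i$. Outside a set of vanishing posterior mass, we thus have $\chi\le M_1\varepsilon_n$ and
\[
|\phi_\nu-e^{\mathrm ix}\phi_{\nu_0}|\le3M_1\varepsilon_n .
\]
Now $|\phi_\nu|=h(p/2)h(\nu/2)$, where
\[
h(a)=\frac{|\Gamma(a+\mathrm i)|}{\Gamma(a)}=\prod_{j\ge0}\{1+(a+j)^{-2}\}^{-1/2}.
\]
The function $h$ is positive and has a positive derivative on $(0,\infty)$. In particular $h(p/2)\ge h(1/2)$. Hence $|h(\nu/2)-h(\nu_0/2)|\le C\varepsilon_n$, which implies $|\nu-\nu_0|\le C\varepsilon_n$.

It follows that $\nu\ge\nu_0/2$, so the sample means of $V_i$ and $v_i$ give $|x|\le3M_1\varepsilon_n+|m_\nu-m_{\nu_0}|$. The difference $m_\nu-m_{\nu_0}$ is smooth in $\nu$ and does not depend on $p$. Therefore $D\le|x|+\chi\le C\varepsilon_n$. \qed

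\end{document}
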